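# The Optimal Bandwidth–Consensus Trade-off for Coordinatewise Average-Preserving Mixing

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gossip methods for LLM pre-training save bandwidth by averaging inexactly. With one random peer, each worker sends one model-sized payload per round, and the mean squared disagreement is multiplied by about $1/2$. All-Reduce sends almost two payloads and removes the disagreement. We determine the best contraction factor at each fixed bandwidth as the number $n$ of workers grows. We consider linear protocols on a complete network that treat coordinates separately, preserve the average and any existing consensus exactly, and may relay messages. With $b$ payloads per worker, the optimum tends to $1-b$ for $b<1$, is $\Theta(\log n/n)$ at $b=1$, and is asymptotic to

$$\frac1n\left(\frac{2}{b^2}\ln\frac1{b-1}-\frac{2-b}{b}\right)$$

for $1<b<2$. At $b=1$, the optimum becomes $\Theta(n^{-1/2})$ with nonnegative mixing weights, and $\Theta(1/D+\log n/n)$ with signed weights and at most $D$ sequential communication steps. The bandwidth of one-peer gossip is therefore exactly the threshold at which one round can remove almost all disagreement.

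## 1 INTRODUCTION

Data-parallel training must keep the models of many workers close to each other. DiLoCo (Douillard et al., 2024) does so with an All-Reduce after each block of local steps, at a cost of $2(n-1)/n$ model-sized payloads per worker. GASLoC (Anonymous, 2027) replaces this collective with an exchange with one or two random peers, at a cost of one or two payloads. Its timing model charges for payloads and ignores latency.

The analysis of GASLoC summarizes a random exchange by its *contraction factor* $q$, the expected fraction of squared disagreement that survives one round. With uniform weights, $q\approx1/2$ for 1-Peer and $q\approx1/3$ for 2-Peer. Both stay bounded away from one as $n$ grows. However, 2-Peer sends more data than All-Reduce, which has $q=0$. This raises the question of how small $q$ can be at a given number of payloads.

Averaging exactly within random groups gives $q\approx1-b/2$ with $b$ payloads, and both 1-Peer and All-Reduce lie on this line. We show that the line is far from optimal, and we find the curve that replaces it. Throughout, we study one round of a data-independent linear protocol on a complete network, in exact arithmetic. The protocol handles each coordinate separately, and its mixing matrix has unit row and column sums.

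We make the following contributions:

- We determine the optimal contraction factor for every fixed $b<2$, with the exact leading constant when $b\ne1$. At the bandwidth of 1-Peer it is $\Theta(\log n/n)$ (Theorem 1).
- We give a simple ring protocol that uses only convex combinations and reaches $O(n^{-1/2})$ at the same bandwidth. This order is optimal for nonnegative weights (Theorem 2).
- We determine the latency that the improvement requires. With one payload per worker and $D$ sequential steps, the optimum is $\Theta(1/D+\log n/n)$. The 1-Peer scheme is exactly optimal for $D=1$ (Theorem 3).
- We carry these factors into a nonconvex guarantee for GASLoC with a common objective, inner SGD, worker-specific local step counts, and no outer momentum (Proposition 3).

## 2 RELATED WORK

**Randomized peer communication.** Randomized gossip was analyzed by Boyd et al. (2006). Random rings (Zhang et al., 2020), EquiTopo (Song et al., 2022), and Epidemic Learning (de Vos et al., 2023) obtain a constant contraction factor from a constant number of payloads. Path averaging (Bénézit et al., 2010b) and Moshpit SGD (Ryabinin et al., 2021) average exactly within groups. We know of no earlier protocol in our class whose contraction factor vanishes at a bandwidth bounded away from two.

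**One-way averaging.** The closest algorithmic idea is One-Way Averaging (Bénézit et al., 2010a), which averages along a route without a return trip. It gives up doubly stochastic updates and compensates with push-sum weights (Kempe et al., 2003). Our ring protocol also carries mass along a route, but returns it to the few workers that supplied it. The plain average of the models is thus preserved in every round.

**Message complexity of exact aggregation.** Informing everyone of every input takes $2n-2$ one-way messages (Harary & Schwenk, 1974), and Ring All-Reduce attains the corresponding bandwidth (Patarasuk & Yuan, 2009). Richards & Liestman (1988) study partial gossiping, where each participant must learn only some of the inputs. Our lower bound starts from the same kind of message count. We turn it into a constraint on the support of the mixing matrix and solve the resulting least-squares problem exactly.

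**Coding and bandwidth constraints.** Zhou & Sun (2026) bound the computation rate of exact All-Reduce. Munim & Ramamoorthy (2026) reduce the traffic of Ring All-Reduce by coding across chunks, at the price of an approximation error and of matrices whose conditioning worsens as that error shrinks. Codes that combine coordinates lie outside our lower bounds. Tyurin (2026) characterizes optimization time under bandwidth constraints up to polylogarithmic factors, a scale at which one payload and two are indistinguishable.

## 3 METHOD AND BACKGROUND

**Notation.** Let $J=\frac1n\mathbf 1\mathbf 1^\top$ and $\pi=I-J$. For a matrix $W$ with unit row and column sums, define its *excess*

$$e(W)\triangleq\|W-J\|_F^2=\|W\|_F^2-1.$$

**Schedules and protocols.** Consider one coordinate, so that worker $i$ holds $x_i\in\mathbb R$. A *schedule* consists of finitely many steps, whose number is its *depth*. Any number of messages may be sent in a step. A message goes from one worker to one other worker. It is a fixed linear combination of the sender's input and the messages the sender received in earlier steps.

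At the end, each worker outputs a linear combination of its input and its received messages. We write $M$ for the number of messages and $Wx$ for the outputs, and we require

$$W\mathbf 1=\mathbf 1,\qquad \mathbf 1^\top W=\mathbf 1^\top .$$

A *protocol* is a random schedule, drawn with shared randomness independent of the inputs. Its *bandwidth* is $\mathbb E[M]/n$. Its *contraction factor* is the least $q$ such that

$$\mathbb E\|\pi Wx\|^2\le q\|\pi x\|^2\qquad\text{for all }x.$$

A model is mixed by applying the protocol to each coordinate, possibly with different draws. Let $q^\star(n,b)$ be the infimum of $q$ over protocols of bandwidth at most $b$.

**Proposition 1.** *Every protocol satisfies $(n-1)q\ge\mathbb E[e(W)]$. Equality holds for a fixed schedule whose workers are relabeled uniformly at random.*

**Balancing the load.** Any fixed schedule can be run with the same load on every worker. Split the model into $n$ equal shards and draw a uniform permutation $\varphi$. For shard $k$, give role $a$ to worker $\varphi(a+k \bmod n)$. Each shard sees a uniform relabeling, and in each step all workers send and receive the same number of shards. With equal full-duplex links and no latency, the exchange takes as long as sending $M/n$ payloads.

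### 3.1 RING RELAY

Algorithm 1 passes a running average once around a ring and then continues for $h$ more hops. The first $h$ workers lend their mass to the running average and are repaid at the end. Every other worker takes its output as the average passes. The choice $h=n-1$ gives Ring All-Reduce.

> **Algorithm 1** Ring relay (one coordinate)
>
> **Input:** values $x_1,\dots,x_n$ and $h\in\{1,\dots,n-1\}$
>
> 1. Worker $1$ sets $y_1\leftarrow x_1$.
> 2. For $j=2,\dots,n$, worker $j$ receives $y_{j-1}$ from worker $j-1$ and sets
> $$y_j\leftarrow y_{j-1}+\frac{x_j-y_{j-1}}{\min\{j,h+1\}}.$$
> 3. The value $y_n$ is passed along $n\to1\to\dots\to h$.
>
> **Output:** $y_j$ at each worker $j>h$, and $y_n$ at each worker $j\le h$

**Proposition 2.** *Algorithm 1 uses $n+h-1$ messages, and its matrix is nonnegative and doubly stochastic. With $\theta=h/(h+1)$,*

$$e(W)=\frac{n}{2h+1}+\frac{h(h+1)+(h+1)^2\theta^{2(n-h)}}{(2h+1)^2}-1\le\frac{n-h}{2h+1}.\tag{1}$$

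*After random relabeling, it has $q\le1/(2h+1)$ at bandwidth $1+(h-1)/n$.*

### 3.2 OPTIMAL CONTRACTION AT A GIVEN BANDWIDTH

Define

$$\Phi(b)\triangleq\frac{2}{b^2}\ln\frac1{b-1}-\frac{2-b}{b}\quad(1<b<2),\qquad\Phi(b)\triangleq0\quad(b\ge2).$$

**Theorem 1.** *Fix $b$ and let $n\to\infty$.*

1. *If $0\le b<1$, then $q^\star(n,b)=1-b+O(\log n/n)$.*
2. *If $b=1$, then $(2-o(1))\ln n\le(n-1)\,q^\star(n,1)\le8\lceil\log_2n\rceil$.*
3. *If $1<b<2$, then $n\,q^\star(n,b)\to\Phi(b)$.*

*Moreover, for every $n\ge2$ and $b\ge1$, every protocol of bandwidth at most $b$ satisfies*

$$Q\ge\Phi\Big(b+\frac{Q+4}{n}\Big),\qquad Q\triangleq(n-1)q.\tag{2}$$

Below $b=1$, a constant fraction of the workers receives nothing. Above it, the obstruction is causal: workers that finish early cannot hear from workers that start late. This forces a triangular corner of $W$ to vanish, and $\Phi$ is the limiting least excess compatible with that corner.

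The matching construction may use negative weights, and it approaches the optimum as a scale parameter tends to infinity. The next result shows that negative weights are necessary. Let $q^+(n,b)$ be the infimum restricted to entrywise nonnegative $W$.

**Theorem 2.** *For $n\ge4$,*

$$\tfrac23\sqrt n-\tfrac74\le(n-1)\,q^+(n,1)\le\sqrt{2n}.$$

*For fixed $\delta\in(0,1)$ and $n\to\infty$,*

$$\frac4{9\delta}-1-o(1)\le n\,q^+(n,1+\delta)\le\frac{1-\delta}{2\delta}+o(1).$$

*Both upper bounds come from Algorithm 1, with $O(\sqrt n)$ roles left idle in the first case.*

**Latency.** Relaying adds sequential steps and makes each output depend on more workers. Let $q_D(n)$ be the infimum over protocols of bandwidth at most one and depth at most $D$, with signed weights allowed.

**Theorem 3.** *There are absolute constants $c,C>0$ such that, for all sufficiently large $n$ and all $D\ge1$,*

$$c\Big(\frac1D+\frac{\ln n}n\Big)\le q_D(n)\le C\Big(\frac1D+\frac{\ln n}n\Big).$$

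*The upper bound needs communication only within groups of at most $D^2$ workers. Among depth-one protocols, uniformly weighted 1-Peer ($n$ even) and 2-Peer ($n\ge3$) are exactly optimal at bandwidths one and two.*

### 3.3 CONVERGENCE WITH RELAYED MIXING

In round $t$ of GASLoC, worker $i$ takes $H_i$ SGD steps of size $\beta/H_i$ from $x_t^i$, with total displacement $g_t^i$. We replace its peer exchange by a fresh draw of any protocol:

$$x_{t+1}=W_t(x_t+\eta g_t).$$

**Proposition 3.** *Let the common objective $f$ be $L$-smooth, let all workers start at $x_0$, and let $\Delta=f(x_0)-\inf f<\infty$. Assume that the stochastic gradients use independent samples, are unbiased, and have variance at most $\sigma^2$. Put $\lambda=\eta\beta$ and $\bar\sigma^2=\frac{\sigma^2}n\sum_i\frac1{H_i}$. If $q\le\frac12$, $0<\beta\le\frac1{8L}$ and $0<\lambda\le\frac1{10L}$, then*

$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(\bar x_t)\|^2\le\frac87\left[\frac{2\Delta}{\lambda T}+\frac{2L\lambda\bar\sigma^2}{n}\big(1+96\,nq\,L\lambda\big)+8\beta^2L^2\bar\sigma^2\right].$$

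The proof follows the standard argument of Koloskova et al. (2020). Proposition 2 of Anonymous (2027) displays no noise term that depends on $q$, because its proof inserts only the noiseless part of the update into the consensus recursion. We retain the noise there.

The case $q=0$ is All-Reduce, and the protocol enters the bound only through $nq$. The bound is within a factor $1+o(1)$ of the All-Reduce bound when:

- $L\lambda=o(1/n)$, for 1-Peer;
- $L\lambda=o(1/\log n)$, for the protocol of Theorem 1 at the same bandwidth;
- $L\lambda=o(\delta)$, for Algorithm 1 at bandwidth $1+\delta$.

## 4 NUMERICAL COMPARISON

Table 1 evaluates Propositions 1 and 2 at the worker counts used in the GASLoC experiments. We ran no training experiments.

Table 1: **Contraction factor $q$ (lower is better).** At bandwidth one, the relay uses $h=2,2,4$ respectively and leaves $h-1$ roles idle.

| Protocol | Bandwidth | $n=8$ | $n=16$ | $n=32$ |
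|---|---|---|---|---|
| 1-Peer | 1 | 0.429 | 0.467 | 0.484 |
| All-Reduce in groups of four | 1.5 | 0.143 | 0.200 | 0.226 |
| 2-Peer | 2 | 0.238 | 0.289 | 0.312 |
| Ring relay | 1 | 0.235 | 0.216 | 0.176 |
| Ring relay | 1.25 | 0.058 | 0.047 | 0.030 |
| Ring relay | 1.5 | 0.011 | 0.010 | 0.007 |

At all three sizes, the relay contracts more than 2-Peer while sending half as much data. It is also close to optimal once $b$ is away from one. By (1), its limiting value of $nq$ is $1.251$ at $b=1.25$ and $0.2838$ at $b=1.5$. The optimal values are $\Phi(1.25)\approx1.174$ and $\Phi(1.5)\approx0.2828$.

## 5 CONCLUSION

For linear, coordinatewise, average-preserving mixing, one payload per worker is a sharp threshold. At that bandwidth, the factor $1/2$ of 1-Peer can be improved to order $\log n/n$ and no further, or to order $n^{-1/2}$ with nonnegative weights. The improvement costs sequential steps, at the rate given by Theorem 3. The leading constant at $b=1$ remains open. We have not analyzed link failures, rounding errors, or memory shared across rounds.

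## REPRODUCIBILITY STATEMENT

All proofs appear in Appendices A–E. The numbers in Section 4 follow from Proposition 1, equation (1), and the definition of $\Phi$.

## REFERENCES

Anonymous. Unifying local communication and local updates for LLM pretraining. Submitted to *ICLR*, 2027.

F. Bénézit, V. Blondel, P. Thiran, J. Tsitsiklis, and M. Vetterli. Weighted gossip: Distributed averaging using non-doubly stochastic matrices. In *ISIT*, 2010a.

F. Bénézit, A. G. Dimakis, P. Thiran, and M. Vetterli. Order-optimal consensus through randomized path averaging. *IEEE Transactions on Information Theory*, 56(10), 2010b.

S. Boyd, A. Ghosh, B. Prabhakar, and D. Shah. Randomized gossip algorithms. *IEEE Transactions on Information Theory*, 52(6), 2006.

M. de Vos et al. Epidemic learning: Boosting decentralized learning with randomized communication. In *NeurIPS*, 2023.

A. Douillard et al. DiLoCo: Distributed low-communication training of language models. In *WANT@ICML*, 2024.

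F. Harary and A. J. Schwenk. The communication problem on graphs and digraphs. *Journal of the Franklin Institute*, 297, 1974.

D. Kempe, A. Dobra, and J. Gehrke. Gossip-based computation of aggregate information. In *FOCS*, 2003.

A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, and S. Stich. A unified theory of decentralized SGD with changing topology and local updates. In *ICML*, 2020.

S. Munim and A. Ramamoorthy. Communication-efficient distributed training via ring-based coded approximate All-Reduce. arXiv:2609.23898, 2026.

P. Patarasuk and X. Yuan. Bandwidth optimal all-reduce algorithms for clusters of workstations. *Journal of Parallel and Distributed Computing*, 69(2), 2009.

D. Richards and A. L. Liestman. Generalizations of broadcasting and gossiping. *Networks*, 18, 1988.

M. Ryabinin, E. Gorbunov, V. Plokhotnyuk, and G. Pekhimenko. Moshpit SGD: Communication-efficient decentralized training on heterogeneous unreliable devices. In *NeurIPS*, 2021.

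Z. Song et al. Communication-efficient topologies for decentralized learning with $O(1)$ consensus rate. In *NeurIPS*, 2022.

A. Tyurin. Optimality in decentralized optimization under bandwidth constraints. arXiv:2603.20735, 2026.

W. Zhang et al. Improving efficiency in large-scale decentralized distributed training. arXiv:2002.01119, 2020.

Y. Zhou and H. Sun. On the computation rate of All-Reduce. arXiv:2602.22482, 2026.

## A PROOFS OF PROPOSITIONS 1 AND 2

**Proof of Proposition 1.** Since $\pi W=W-J$, the positive semidefinite matrix $\mathbb E[W^\top\pi W]$ annihilates $\mathbf 1$ and has trace $\mathbb E[e(W)]$. Its largest eigenvalue is $q$, which gives the inequality. Under uniform relabeling this matrix commutes with every permutation matrix. It is then a multiple of $\pi$, which gives equality. □

**Proof of Proposition 2.** Each output is a convex combination of inputs. We have $hy_h=\sum_{j\le h}x_j$, and $(h+1)y_j=hy_{j-1}+x_j$ for $j>h$. Summing gives $\sum_{j>h}y_j+hy_n=\sum_jx_j$, so $W$ is doubly stochastic.

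Let $\nu_j$ be the squared norm of the coefficient vector of $y_j$. Then $\nu_h=1/h$, and $\nu_j=\theta^2\nu_{j-1}+(1-\theta)^2$ for $j>h$. Hence $\nu_{h+i}=(1+\theta^{2i-1})/(2h+1)$. With $N=n-h$,

$$\|W\|_F^2=\sum_{i=1}^N\nu_{h+i}+h\nu_n=\frac1{2h+1}\left[n+\frac{\theta(1-\theta^{2N})}{1-\theta^2}+(h+1)\theta^{2N}\right].$$

Substituting $\theta/(1-\theta^2)=h(h+1)/(2h+1)$ gives the equality in (1), and $\theta\le1$ gives the inequality. Proposition 1 gives the bound on $q$. □

## B PROOF OF THEOREM 1

### B.1 PRELIMINARY LEMMAS

**Lemma 1 (Few messages force a band).** *Suppose a schedule has $M$ messages, and let $z$ be the number of workers that never send or never receive. Put $h=M+z-n+1$. Then $z\le\|W\|_F^2$ and $h\ge1$. Moreover, the rows and the columns of $W$ can be ordered, separately, so that $W_{jk}=0$ whenever $k>j+h$.*

*Proof.* If worker $i$ never receives, row $i$ is supported on the diagonal. If it never sends, column $i$ is. In either case $W_{ii}=1$, so $z\le\|W\|_F^2$.

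Give each of these $z$ workers a dummy message to itself. There are now $M'=M+z$ messages, and every worker sends and receives. Thus $M'\ge n$, which means $h\ge1$.

We execute the messages one at a time in a new order. Call a worker *finished* once it has received all its messages, and *waiting* if it is finished but has sent nothing. The rule is as follows:

- If some worker is waiting, execute one of its outgoing messages.
- Otherwise, execute a remaining message from the earliest original step.

In both cases the sender already holds everything on which the message depends. Hence $W$ is unchanged.

At most one worker waits at any time. Indeed, none waits initially, an execution finishes at most one worker, and a waiting worker sends at the next execution.

Order the rows by finishing time. Suppose $t_j$ messages have been executed when the $j$th worker finishes. The remaining $n-j$ workers each still have a message to receive, so $t_j\le M'-(n-j)$. Let $U_j$ be the set of workers that have sent or are waiting at that moment. Then

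$$|U_j|\le t_j+1\le j+h.$$

The $j$th finished worker belongs to $U_j$, and its output depends only on inputs from $U_j$. The sets $U_j$ are nested, so we can order the columns to make each of them an initial segment. □

**Lemma 2 (Least excess on a staircase).** *Split the rows into nonempty blocks of sizes $a_1,\dots,a_s$ and the columns into nonempty blocks of sizes $c_1,\dots,c_s$. Put $C_i=\sum_{k\le i}c_k$ and $A_i=\sum_{k\ge i}a_k$. Among real $n\times n$ matrices with unit row and column sums whose block $(i,k)$ vanishes for $k>i$, the minimum excess is*

$$\sum_{i=2}^s\Big(\frac n{C_{i-1}}-\frac n{C_i}\Big)\Big(\frac n{A_i}-1\Big).\tag{3}$$

*It is attained by a matrix $Z$ that is constant on each block.*

*Proof.* Define

$$w_i=\frac n{C_iA_i},\qquad u_1=0,\qquad u_i=u_{i-1}-\frac{c_iw_i}{C_{i-1}},\qquad v_i=w_i-u_i.$$

Let $Z$ equal $u_i+v_k$ on block $(i,k)$ for $k\le i$, and zero elsewhere.

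The row sums in block $i$ are $R_i=C_iu_i+\sum_{k\le i}c_kv_k$. We have $R_1=c_1w_1=1$ and

$$R_i-R_{i-1}=C_{i-1}(u_i-u_{i-1})+c_iw_i=0.$$

The column sums in block $k$ are $S_k=A_kv_k+\sum_{i\ge k}a_iu_i$. We have $S_s=a_sw_s=1$. Since $v_{i-1}-v_i=w_{i-1}-w_iC_i/C_{i-1}$,

$$S_{i-1}-S_i=A_i(v_{i-1}-v_i)+a_{i-1}w_{i-1}=A_{i-1}w_{i-1}-\frac{A_iC_iw_i}{C_{i-1}}=0.$$

Thus $Z$ is feasible.

Every feasible $W$ has the same inner product with $Z$, namely $\sum_ia_iu_i+\sum_kc_kv_k$. Hence $W-Z$ is orthogonal to $Z$, so $Z$ has minimum norm and this inner product equals $\|Z\|_F^2$. Subtracting $1=R_s=nu_s+\sum_kc_kv_k$ yields

$$e(Z)=\sum_ia_i(u_i-u_s)=\sum_{i=2}^s(u_{i-1}-u_i)(n-A_i).$$

This is (3), because $u_{i-1}-u_i=(n/C_{i-1}-n/C_i)/A_i$. □

**Lemma 3 (The limiting curve).** *The function $\Phi$ is continuous, convex and nonincreasing on $(1,\infty)$. For $0<\delta<1$,*

$$\Phi(1+\delta)=\int_0^{1-\delta}\frac{x\,dx}{(1-x)(x+\delta)^2}.\tag{4}$$

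*Proof.* With $b=1+\delta$, the integrand equals

$$\frac1{b^2(1-x)}+\frac1{b^2(x+\delta)}-\frac{\delta}{b(x+\delta)^2},$$

and integrating gives (4). Differentiating (4) gives

$$\Phi'(1+\delta)=-\frac{1-\delta}\delta-2\int_0^{1-\delta}\frac{x\,dx}{(1-x)(x+\delta)^3}.$$

This derivative is negative and increasing in $\delta$. Both it and $\Phi(1+\delta)$ tend to zero as $\delta\uparrow1$. □

**Lemma 4 (Realizing a staircase).** *Split the workers into a core of size $h\ge1$ and batches $B_1,\dots,B_p$ of sizes $m_1,\dots,m_p$. Put $t_i=m_1+\dots+m_i$. Cut each batch into chains, with $\kappa$ chains in total. There are schedules with $n+h+\kappa-2$ messages whose excess tends to*

$$\sum_{i=1}^p\frac{n\,m_i\,t_i}{(h+t_{i-1})(h+t_i)(n-t_i)}.\tag{5}$$

*If $h=1$ and the chains of $B_i$ have at most $\ell_i$ workers, their depth is at most $\sum_i(\ell_i+1)$.*

*Proof.* Apply Lemma 2 with row blocks $(B_1,\dots,B_p,\text{core})$ and column blocks $(\text{core},B_1,\dots,B_p)$. Then (3) becomes (5). The common value of $Zx$ on $B_i$ is a linear combination of the input sums over the core and over $B_1,\dots,B_{i-1}$.

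Fix $K>0$ and choose a core worker as the hub. The other core workers send it their inputs, and it computes the core sum $\hat S_0$. The batches are then processed in order.

1. The hub computes $y_i$ by applying the linear combination above to $\hat S_0,\dots,\hat S_{i-1}$. It sends $y_i$ to the first worker of each chain of $B_i$. These chains run in parallel.
2. A worker $j$ that receives $y$ outputs $o_j=y$ and forwards $y+(x_j-y)/K$. The last worker of each chain forwards to the hub.
3. From the returned values $y'$, the hub computes $\hat S_i=m_iy_i+K\sum_{\text{chains}}(y'-y_i)$.

Telescoping along the chains gives

$$\hat S_i-m_iy_i=\sum_{j\in B_i}(x_j-o_j).\tag{6}$$

Finally, the hub sends the value $\frac1h\big[\hat S_0+\sum_i(\hat S_i-m_iy_i)\big]$ to the other core workers, and the whole core outputs it. The number of messages is $2(h-1)+(n-h)+\kappa$. When $h=1$, batch $i$ takes at most $\ell_i+1$ steps and there are no other steps.

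By (6), the sum of the outputs equals the sum of the inputs for every $K$. If all inputs equal $a$, induction on $i$ gives $y_i=o_j=a$ and $\hat S_i=m_ia$, so the core also outputs $a$. The schedule is therefore admissible.

Let $K\to\infty$. By induction on $i$, the value $y_i$ converges to the value of $Zx$ on $B_i$, each $o_j-y_i$ tends to zero, and (6) gives $\hat S_i\to\sum_{j\in B_i}x_j$. Thus the rows of $W$ outside the core converge to those of $Z$. In both matrices the core rows are equal to each other, hence determined by the column sums. So $W\to Z$. □

**Lemma 5 (Dyadic batches).** *For $N\ge2$ workers and $h=1$, there are $p\le2\lceil\log_2N\rceil$ batches for which (5) is at most $3p$ and $\sum_i\sqrt{m_i}\le7\sqrt N$.*

*Proof.* Take $m_i=\min\{1+t_{i-1},\lfloor(N-t_{i-1})/2\rfloor\}$ until $t_p=N-1$. Each batch either doubles $1+t$ or replaces $N-t$ by $\lceil(N-t)/2\rceil$. This gives the bound on $p$.

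Successive doubling batches at least double in size, and the $k$th halving batch has size at most $N/2^{k-1}$. Hence $\sum_i\sqrt{m_i}\le2\sqrt N/(1-2^{-1/2})\le7\sqrt N$.

Put $a=1+t_{i-1}$ and $a'=N-t_i$. Then $m_i\le\min\{a,a'\}$ and $a+a'+m_i=N+1$, so $\max\{a,a'\}\ge N/3$. The $i$th term of (5) is therefore at most $Nm_i/(aa')\le3$. □

### B.2 LOWER BOUNDS

Fix a schedule, take $h$ from Lemma 1, and put $\delta=(h+2)/n$. We claim that

$$e(W)\ge\Phi(1+\delta)=\Phi\Big(\frac{M+z+3}n\Big).\tag{7}$$

This is trivial if $\delta\ge1$. Otherwise, apply Lemma 2 with $s=n-h$, with $c_1=a_s=h+1$, and with all other blocks of size one. It gives

$$e(W)\ge\sum_{j=1}^{n-h-1}\frac{nj}{(h+j)(h+j+1)(n-j)}.$$

For $x\in[(j-1)/n,\,j/n]$, we have $x/(1-x)\le j/(n-j)$ and $x+\delta\ge(h+j+1)/n$. The $j$th term thus dominates the integral of the integrand in (4) over this interval. These intervals cover $[0,1-\delta]$, which proves (7).

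Now take a protocol of bandwidth at most $b$. Lemma 1 and Proposition 1 give $\mathbb E[z]\le Q+1$. Taking expectations in (7), Jensen's inequality and Lemma 3 give (2). The three lower bounds follow.

- For $1<b<2$, either $Q\ge\Phi(b)$, or (2) gives $Q\ge\Phi(b+(\Phi(b)+4)/n)=\Phi(b)-o(1)$.
- For $b=1$, either $Q\ge2\ln n$, or (2) gives $Q\ge\Phi(1+(2\ln n+4)/n)=(2-o(1))\ln n$.
- For $b<1$, the inequality $h\ge1$ reads $z\ge n-M$. Hence $Q+1\ge(1-b)n$.

### B.3 UPPER BOUNDS

All schedules below are relabeled uniformly, so that $(n-1)q=e(W)$.

For $b=1+\delta\in(1,2)$, fix $p$. Apply Lemma 4 with $h=\lfloor\delta n\rfloor-p$ and $p$ batches of nearly equal size, each forming one chain. This uses at most $bn$ messages. As $n\to\infty$, (5) tends to

$$\sum_{i=1}^p\frac{(\xi_i-\xi_{i-1})\,\xi_i}{(\delta+\xi_{i-1})(\delta+\xi_i)(1-\xi_i)},\qquad\xi_i=\frac{i(1-\delta)}p.$$

As $p\to\infty$, this sum tends to (4). Hence $\limsup_n nq^\star(n,b)\le\Phi(b)$.

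For $b=1$, leave $\ell=2\lceil\log_2n\rceil$ workers idle. Apply Lemmas 4 and 5 to the others, with one chain per batch. The number of messages is $n-\ell+p-1\le n$. Each idle worker adds one to the excess, so the limiting excess is at most $\ell+3p\le4\ell$.

For $b<1$, run the bandwidth-one protocol with probability $b$, and otherwise send nothing. This gives $q\le1-b+O(\log n/n)$. □

## C PROOF OF THEOREM 2

**Lower bounds.** Let $W\ge0$ be ordered as in Lemma 1. For integers $r\ge0$, define

$$\mu_r=\frac1n\sum_{j+h-k=r}W_{jk}.$$

These diagonals contain all nonzero entries of $W$. The unit row and column sums give $\sum_r\mu_r=1$ and $\sum_rr\mu_r=h$. Each diagonal has at most $n$ entries, so $\|W\|_F^2\ge n\sum_r\mu_r^2$.

By nonnegativity and the Cauchy–Schwarz inequality,

$$2h+1=\sum_r\mu_r(3h+1-r)\le\sum_r\mu_r(3h+1-r)_+\le\Big(\sum_r\mu_r^2\Big)^{1/2}\Big(\sum_{i=1}^{3h+1}i^2\Big)^{1/2}.$$

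The last sum is at most $\frac13(3h+\frac32)^3=\frac98(2h+1)^3$. Therefore

$$\|W\|_F^2\ge\frac{8n}{9(2h+1)}.$$

For a protocol of bandwidth at most $1+\delta$, put $Y=\mathbb E\|W\|_F^2$. Lemma 1 gives $\mathbb E[h]\le\delta n+Y+1$, so Jensen's inequality yields

$$Y(2\delta n+2Y+3)\ge\frac{8n}9.$$

For $\delta=0$ this implies $Y\ge\frac23\sqrt n-\frac34$. For fixed $\delta>0$ it implies $Y\ge\frac4{9\delta}-o(1)$. We conclude with $(n-1)q\ge Y-1$.

**Upper bounds.** For bandwidth $1+\delta$, use (1) with $h=\lfloor\delta n\rfloor+1$.

For bandwidth one, let $a=\sqrt{2n+4}$ and choose $h$ with $a\le2h+1<a+2$. Since $n\ge4$, we have $a\le n$ and hence $2h\le n$. We can therefore run Algorithm 1 on $n-h+1$ workers and leave $h-1$ idle. This uses exactly $n$ messages, and

$$e(W)\le h-1+\frac{n-2h+1}{2h+1}=h-2+\frac{n+2}{2h+1}<a-\frac32\le\sqrt{2n}.\qquad\square$$

## D PROOF OF THEOREM 3

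**Lower bound.** Fix a schedule of depth at most $D$. Put $r=M-n$ and let $z$ be as in Lemma 1. Call a worker *regular* if it sends exactly one message and receives exactly one.

At most $r+z$ workers receive more than once, and at most $r+z$ send more than once. The number $\iota$ of irregular workers is thus at most $2r+3z$. They send $M-(n-\iota)\le3(r+z)$ messages and receive the same number.

At each regular worker that receives in an earlier step than it sends, link the incoming message to the outgoing one. This partitions the messages into paths of at most $D$ messages, so there are at least $M/D$ paths.

Consider the first message of each path. At most $6(r+z)$ of these have an irregular endpoint. Any other one goes from a regular worker $k$, which has not yet received anything, to a regular worker $j$. Row $j$ is then supported on $\{j,k\}$ and has squared norm at least $1/2$. Distinct messages of this kind give distinct rows. Hence

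$$\frac MD\le6(r+z)+2\|W\|_F^2.$$

Using $M\ge n-z$ and $z\le\|W\|_F^2$, we obtain $n/D\le6r+9\|W\|_F^2$. At bandwidth at most one, $\mathbb E[r]\le0$, so

$$(n-1)q\ge\frac n{9D}-1.$$

Averaging this with the lower bound in part 2 of Theorem 1 proves the claim.

**Upper bound.** Consider a group of $N$ workers and a parameter $\tau\ge1$. Leave $\ell=\lceil7\sqrt N/\tau\rceil+2\lceil\log_2N\rceil$ of them idle, or all of them if $N-\ell\le1$. Apply Lemmas 4 and 5 to the others, cutting $B_i$ into as few chains as possible of length at most $\lceil\tau\sqrt{m_i}\rceil$. Then

$$\kappa\le\sum_i\Big(\frac{\sqrt{m_i}}\tau+1\Big)\le\ell,\qquad\text{depth}\le\sum_i(\tau\sqrt{m_i}+2)\le21\tau\sqrt N.$$

The group uses at most $N$ messages. For large $K$, it contributes $O(\ell)=O(\sqrt N/\tau+\log 2N)$ to $\|W\|_F^2$. We choose the groups according to $D$.

- If $D\ge21\sqrt n$, use one group with $\tau=D/(21\sqrt n)$. Then $\|W\|_F^2=O(n/D+\log n)$.
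- If $21\le D<21\sqrt n$, put $N=\lfloor D/21\rfloor^2$ and $\tau=1$. Run $\lceil n/N\rceil\le2n/N$ groups of at most $N$ workers in parallel. Then $\|W\|_F^2=O(n/\sqrt N)=O(n/D)$.
- If $D<21$, send nothing. Then $\|W\|_F^2=n=O(n/D)$.

Uniform relabeling and Proposition 1 finish each case.

**Depth one.** If worker $i$ receives $d_i$ messages in a single step, its row has at most $d_i+1$ nonzero entries and squared norm at least $1/(d_i+1)$. Jensen's inequality gives $\mathbb E\|W\|_F^2\ge n/(b+1)$. Uniformly weighted 1-Peer and 2-Peer attain equality for $b=1$ and $b=2$, both here and in Proposition 1. □

## E PROOF OF PROPOSITION 3

Write $g_t^i=-\beta(G_t^i+\varepsilon_t^i)$, where $G_t^i=\frac1{H_i}\sum_{k<H_i}\nabla f(x_{t,k}^i)$ and $\varepsilon_t^i$ is the averaged gradient noise. The individual noise terms are orthogonal, so $\mathbb E\|\varepsilon_t^i\|^2\le\sigma^2/H_i$ and $\mathbb E\|\bar\varepsilon_t\|^2\le\bar\sigma^2/n$. Define

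$$a_t^2=\mathbb E\|\nabla f(\bar x_t)\|^2,\qquad\Xi_t=\frac1n\mathbb E\|\pi x_t\|^2,\qquad R_t=\frac1n\sum_i\mathbb E\|G_t^i-\nabla f(\bar x_t)\|^2.$$

**Descent.** Mixing preserves the average, so $\bar x_{t+1}=\bar x_t-\lambda(\bar G_t+\bar\varepsilon_t)$. By smoothness, and because $\bar\varepsilon_t$ has mean zero given $x_t$,

$$\mathbb Ef(\bar x_{t+1})\le\mathbb Ef(\bar x_t)-\lambda\,\mathbb E\langle\nabla f(\bar x_t),\bar G_t\rangle+L\lambda^2\Big(\mathbb E\|\bar G_t\|^2+\frac{\bar\sigma^2}n\Big).$$

Use $2\langle u,v\rangle=\|u\|^2+\|v\|^2-\|u-v\|^2$ and $L\lambda\le1/2$, and sum over $t<T$. This gives

$$\sum_ta_t^2\le\frac{2\Delta}\lambda+\sum_tR_t+\frac{2TL\lambda\bar\sigma^2}n.\tag{8}$$

**Local drift.** Let $d_i=\max_{k<H_i}(\mathbb E\|x_{t,k}^i-\bar x_t\|^2)^{1/2}$. Unrolling the inner loop and applying Minkowski's inequality gives

$$d_i\le(\mathbb E\|x_t^i-\bar x_t\|^2)^{1/2}+\beta a_t+\beta Ld_i+\frac{\beta\sigma}{\sqrt{H_i}}.$$

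Since $\beta L\le1/8$ and $3(8/7)^2\le4$,

$$R_t\le\frac{L^2}n\sum_id_i^2\le4L^2\big(\Xi_t+\beta^2a_t^2+\beta^2\bar\sigma^2\big).\tag{9}$$

**Consensus.** The mixing draw is independent of $x_t+\eta g_t$, and $\pi$ removes the common vector $\nabla f(\bar x_t)$. Using $\|u+v+w\|^2\le\frac32\|u\|^2+6\|v\|^2+6\|w\|^2$ and $q\le1/2$, we get

$$\Xi_{t+1}\le\tfrac34\Xi_t+6q\lambda^2(R_t+\bar\sigma^2).$$

As $\Xi_0=0$, this implies $\sum_t\Xi_t\le24q\lambda^2(\sum_tR_t+T\bar\sigma^2)$. Substitute this into the sum of (9). Since $96qL^2\lambda^2\le1/2$ and $8\beta^2L^2\le1/8$,

$$\sum_tR_t\le\frac18\sum_ta_t^2+T\bar\sigma^2\big(192qL^2\lambda^2+8\beta^2L^2\big).$$

Inserting this bound in (8) and dividing by $7T/8$ completes the proof. □
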